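\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EX}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\CEX}[2]{\mathbb{E}\left[ #1 \,\middle|\, #2 \right]}
\newcommand{\PR}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\CPR}[2]{\mathbb{P}\left[ #1 \,\middle|\, #2 \right]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Short Proof That the Roaming Token Estimator Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balthazar, Xavier and Sinopoli that their roaming token estimator asymptotically attains the mean square error (MSE) of the central estimator. Once the path of the token is fixed, the estimate is a ridge estimate computed from outdated averages. We show that its MSE matrix at time $t$ differs from that of the central ridge estimate by at most a constant times $(D/t)^2$, where $D$ is the age of the oldest average. Taking expectations gives the theorem, both for \textit{i.i.d.} networks and for deterministic networks that are strongly connected over time windows. The constant does not depend on the regularization. As a result, one of the two original conditions on the regularization sequence can be dropped, and we obtain an error bound that holds at every finite time.
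\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper revisits the analysis of a token algorithm for distributed estimation. A group of agents takes repeated noisy linear measurements of an unknown parameter, and each agent can talk only to its current neighbours. The benchmark is a central node that sees every measurement as soon as it is taken. A distributed estimator is called asymptotically optimal if its mean square error (MSE) matrix agrees to leading order with that of this node.

One family of methods is based on averaging between neighbours. Consensus was used in \cite{xiao2005} to fuse one measurement per agent, and in \cite{xiao2006} to fuse streams of measurements. The \textit{consensus+innovations} algorithms \cite{kar2011,kar2013} and the FADE algorithm \cite{simoes2018} match the central estimator asymptotically over randomly changing networks. In a second family a single message, the token, moves through the network as a Markov chain. This idea was used for distributed optimization in \cite{johansson2009,ram2009}.

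Balthazar, Xavier and Sinopoli \cite{bxs} proposed an estimator of the second kind, in which every agent averages its own measurements and the token collects these averages as it passes. Their main theorem \cite[Theorems 2 and 4]{bxs} states that this estimator is asymptotically optimal in two scenarios: (I) the directed communication graphs are \textit{i.i.d.} and their mean is strongly connected, or (II) the graphs are deterministic and their union over any window of a given length is strongly connected. Their proof is the only one we know of. It splits the error matrix into a main term and four residual terms, and bounds the inverse of the regularized information matrix by a sequence $\alpha(t)$ that tends to infinity. This growth is offset, term by term, by an exponential tail for the visiting times, and the main term is treated by a further truncation at age $\sqrt{t}$.

In this paper we replace that analysis by one inequality, lemma \ref{lem:compare}, which rests on three observations. First, if the error is centered using the information that the token has actually collected, its conditional second moment is one explicit expression with no cross terms. Second, this expression is bounded uniformly in the path and in $\alpha(t)$, so there is no growth to offset. Third, using an average that is $D$ steps old costs at most a multiple of $(D/t)^2$, however large $D$ is, so no truncation is needed. The network then enters only through the second moment of $D$.

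Several ingredients are borrowed. Conditioning on the path of the token is taken from \cite{bxs}. The bias and variance computation, with the eigenvalue bound that goes with it, is the classical one for ridge regression \cite{hoerl1970}. The estimates on visits of the token are standard and follow the same ideas as in \cite{bxs}, namely the geometric tail of \cite[E10.5]{williams1991} and the growing set argument of \cite[Lemma 7]{bxs}; we prove them in full. The age of information has been used for distributed state estimation in \cite{mitra2020}, and moment conditions on it for stochastic approximation in \cite{redder2023}.

\textit{Contributions:} We give a short, self-contained proof of asymptotic optimality in scenarios (I) and (II). Of the two conditions that \cite{bxs} places on the regularization, $t\alpha(t)^2 e^{-c_2 t} \to 0$ for a network constant $c_2$ and $t/\alpha(t)^2 \to 0$, we need only the second, and we show that it is necessary for every nonzero parameter. The proof also yields a finite-time bound and relaxes the requirement on the visits of the token, two matters left for future work in \cite{bxs}. For completeness we recover the consistency results of \cite{bxs} as well.

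Sections \ref{sec:model} and \ref{sec:token} recall the model and the estimator. Section \ref{sec:main} contains the proof for scenario (I), section \ref{sec:other} extends it to scenario (II), and section \ref{sec:future} lists some remaining questions.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and for the matrix norm it induces. For symmetric matrices, $X \preceq Y$ means that $Y-X$ is positive semidefinite. For a nonnegative square matrix $A$, the directed graph $\mathcal{G}(A)$ has an edge from $i$ to $j$ when $A_{ij}>0$.

\section{Model and assumptions}
\label{sec:model}

The model is that of \cite{bxs}. There is a set $\mathcal{V}$ of $n$ agents and a fixed unknown vector $\theta$. At times $t=1,2,\ldots$ agent $i$ observes
\begin{equation*}
y_i(t) = H_i\theta + w_i(t).
\end{equation*}
Stacking the $H_i$ gives the matrix $H$, and stacking the $w_i(t)$ gives the vector $w(t)$.

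\begin{assumption}
\label{asp:noise}
The vectors $w(1),w(2),\ldots$ are independent and have mean zero. Moreover $\EX{w_i(t)w_j(t)^\top}$ is zero for $i \neq j$, and is a fixed invertible matrix $C_i$ for $i=j$.
\end{assumption}

\begin{assumption}
\label{asp:rank}
$H$ has full column rank.
\end{assumption}

Let $\overline{y}_i(t) = \frac1t\sum_{k=1}^t y_i(k)$, and define $\overline{w}_i(t)$ likewise.\footnote{In \cite{bxs} the clock starts at $0$, but $\overline{y}_i(t)$ is treated as an average of $t$ samples. Starting at $1$ makes this exact. Averaging $t+1$ samples from time $0$ would only shift $t$ by one, which affects neither the hypotheses nor the conclusions of the theorems.} Put
\begin{equation*}
B_i = H_i^\top C_i^{-1}H_i, \qquad \Sigma_c = \sum_{i \in \mathcal{V}} B_i .
\end{equation*}
Each $B_i$ is positive semidefinite, and $\Sigma_c$ is positive definite by assumption \ref{asp:rank}. The central estimator $\Sigma_c^{-1}\sum_i H_i^\top C_i^{-1}\overline{y}_i(t)$ is unbiased with covariance $\Sigma_c^{-1}/t$. Accordingly, an estimator $s(t)$ is \emph{asymptotically optimal} if
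\begin{equation}
\label{eq:optimal}
\lim_{t\to\infty} t\,\EX{(s(t)-\theta)(s(t)-\theta)^\top} = \Sigma_c^{-1}.
\end{equation}

\paragraph*{Network model} The links at time $t$ are described by a matrix $A(t) \in \{0,1\}^{n\times n}$ with zero diagonal, where $A(t)_{ij}=1$ means that $i$ can transmit to $j$. Scenario (I) is the following.

\begin{assumption}
\label{asp:iid}
The matrices $A(t)$ are \textit{i.i.d.}, their sequence is independent of the noise, and $\mathcal{G}(\EX{A(t)})$ is strongly connected.
\end{assumption}

\paragraph*{Roaming token} A rule $Q$ assigns to each adjacency matrix $A$ a stochastic matrix $Q(A)$, whose off-diagonal entries vanish wherever those of $A$ do. The token starts at an arbitrary node $p(1)$. Its position $p(t+1)$ is drawn from row $p(t)$ of $Q(A(t))$, using fresh randomness that is independent of the network and of the noise. Thus, as in \cite{bxs}, the path of the token is independent of the noise. We write $\mathcal{M}_t = \sigma(p(1),\ldots,p(t))$, with $\mathcal{M}_0$ trivial.

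\begin{assumption}
\label{asp:Q}
There is $\delta>0$ such that $Q(A)_{ij} \geq \delta$ whenever $A_{ij}=1$.
\end{assumption}

These two assumptions serve only to provide an integer $m\geq1$ and a number $\epsilon \in (0,1]$ such that, for all $i \in \mathcal{V}$ and $u \geq 0$,
\begin{equation}
\label{eq:visit}
\CPR{i \in \{p(u+1),\ldots,p(u+m)\}}{\mathcal{M}_u} \geq \epsilon .
\end{equation}

\begin{lemma}(Visits in scenario (I))
\label{lem:iid}
Under assumptions \ref{asp:iid} and \ref{asp:Q}, condition \eqref{eq:visit} holds with $m=n$ and $\epsilon=\eta^{n-1}$, where $\eta$ is the smallest positive entry of $\overline{Q} = \EX{Q(A(t))}$.
\end{lemma}
\begin{proof}
Since $A(t)$ is independent of $\mathcal{M}_t$, the token is a Markov chain with transition matrix $\overline{Q}$. Entrywise $\overline{Q} \geq \delta\,\EX{A(t)}$, so $\mathcal{G}(\overline{Q})$ is strongly connected and contains a path from $p(u+1)$ to $i$ with at most $n-1$ edges. Given $\mathcal{M}_{u+1}$, the token follows it with probability at least $\eta^{n-1}$.
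\end{proof}

\section{Token estimator}
\label{sec:token}

Let $\tau_i(t)$ be the last time $k \leq t$ with $p(k)=i$, and set $\tau_i(t)=0$ if there is none. The nodes seen so far form the set $S(t) = \{i : \tau_i(t) \geq 1\}$. At each visit an agent replaces its old contribution to the token by its current one, so that the token carries
\begin{equation*}
K(t) = \sum_{i \in S(t)} B_i, \quad
d(t) = \sum_{i \in S(t)} H_i^\top C_i^{-1}\overline{y}_i(\tau_i(t)).
\end{equation*}
Given a deterministic sequence $\alpha(t)>0$, put $\lambda(t) = 1/\alpha(t)$. The estimator of \cite{bxs} is
\begin{equation*}
s(t) = M(t)\,d(t), \qquad M(t) = (\lambda(t)I + K(t))^{-1}.
\end{equation*}
Substituting $\overline{y}_i = H_i\theta + \overline{w}_i$ gives $d(t) = K(t)\theta + \xi(t)$, where
\begin{equation*}
\xi(t) = \sum_{i \in S(t)} H_i^\top C_i^{-1}\overline{w}_i(\tau_i(t)).
\end{equation*}
Therefore, whether or not all nodes have been visited,
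\begin{equation}
\label{eq:error}
s(t) - \theta = M(t)\bigl(\xi(t) - \lambda(t)\theta\bigr).
\end{equation}

We measure how outdated the token is by its \emph{age}
\begin{equation*}
D(t) = t - \min_{i \in \mathcal{V}} \tau_i(t) \in \{0,1,\ldots,t\}.
\end{equation*}
Note that $D(t)=t$ exactly when some node is still unvisited.

\section{Main Results}
\label{sec:main}

We first bound the age, which already gives consistency (theorem \ref{thm:consistent}). We then bound the MSE in terms of the age, which gives asymptotic optimality (theorem \ref{thm:optimal}). The second theorem does not rely on the first.

\begin{lemma}(The age has a bounded second moment)
\label{lem:age}
If \eqref{eq:visit} holds, then $\EX{D(t)^2} \leq 2nm^2/\epsilon^2$ for all $t$.
\end{lemma}
\begin{proof}
If $D(t) \geq km$, then $km \leq t$ and some node is missed in each of the last $k$ blocks of $m$ time steps. Applying \eqref{eq:visit} to one block after another and summing over the nodes gives $\PR{D(t) \geq km} \leq n(1-\epsilon)^k$. Every $x \geq 0$ satisfies $x^2 \leq (\lfloor x\rfloor+1)^2 = \sum_{0 \leq k \leq x}(2k+1)$. Taking $x = D(t)/m$,
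\begin{equation*}
\frac{\EX{D(t)^2}}{m^2} \leq n\sum_{k \geq 0}(2k+1)(1-\epsilon)^k = \frac{n(2-\epsilon)}{\epsilon^2}. \qedhere
\end{equation*}
\end{proof}

\begin{theorem}(Consistency in scenario (I))
\label{thm:consistent}
Under assumptions \ref{asp:noise}--\ref{asp:Q}, if $\alpha(t) \to \infty$ then $s(t) \to \theta$ almost surely.
\end{theorem}
\begin{proof}
By lemmas \ref{lem:iid} and \ref{lem:age}, $\sum_t D(t)^2/t^2$ has finite mean. So almost surely $D(t)/t \to 0$, every $\tau_i(t) \to \infty$, and $M(t) \to \Sigma_c^{-1}$. By Kolmogorov's strong law \cite[Ch.~12]{williams1991}, averages of independent zero-mean variables with bounded variances tend to zero almost surely. Hence $\xi(t) \to 0$ almost surely, and \eqref{eq:error} gives the claim.
\end{proof}

We now compare the MSE matrix given the path,
\begin{equation*}
\Gamma(t) = \CEX{(s(t)-\theta)(s(t)-\theta)^\top}{\mathcal{M}_t},
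\end{equation*}
with the deterministic matrix
\begin{equation}
\label{eq:central}
\Gamma_c(t) = M_c(t)\left(\frac{\Sigma_c}{t} + \lambda(t)^2\theta\theta^\top\right)M_c(t),
\end{equation}
where $M_c(t) = (\lambda(t)I+\Sigma_c)^{-1}$. This is the MSE matrix of a central node that uses the same regularization as the token. Let $\mu>0$ be the smallest number that is a nonzero eigenvalue of one of the finitely many matrices $\sum_{i \in E}B_i$, $E \subseteq \mathcal{V}$, and let
\begin{equation*}
L = \mu^{-1} + \norm{\theta}^2 .
\end{equation*}

\begin{lemma}(Comparison with the central node)
\label{lem:compare}
Let assumptions \ref{asp:noise} and \ref{asp:rank} hold, and let the path of the token be independent of the noise. For every $t \geq 1$ and every $\alpha(t)>0$,
\begin{equation*}
\norm{\Gamma(t) - \Gamma_c(t)} \leq 2L\,\frac{D(t)^2}{t^2}.
\end{equation*}
\end{lemma}
\begin{proof}
We drop the argument $t$. Conditioning on the path fixes $S$, $M$ and the $\tau_i$, and leaves the law of the noise unchanged. By assumption \ref{asp:noise}, the summands of $\xi$ are then uncorrelated, with mean zero and covariances $B_i/\tau_i$. So \eqref{eq:error} gives
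\begin{equation}
\label{eq:Gamma}
\Gamma = M\left(\sum_{i \in S}\frac{B_i}{\tau_i} + \lambda^2\theta\theta^\top\right)M .
\end{equation}
As $\kappa$ runs over the eigenvalues of $K$, those of $MKM$ are $\kappa/(\lambda+\kappa)^2$ and those of $\lambda M$ are $\lambda/(\lambda+\kappa)$. Each $\kappa$ is zero or at least $\mu$, so
\begin{equation*}
MKM \preceq \mu^{-1}I, \qquad \norm{\lambda M\theta} \leq \norm{\theta}.
\end{equation*}
Since $\tau_i \geq 1$ for $i \in S$, it follows that $0 \preceq \Gamma \preceq LI$. In the same way $0 \preceq \Gamma_c \preceq LI$, because $\Gamma_c$ is the right side of \eqref{eq:Gamma} with $S = \mathcal{V}$ and all $\tau_i = t$. Thus $\norm{\Gamma-\Gamma_c} \leq L$, which settles the case $D=t$.

If $D<t$, then $S=\mathcal{V}$ and $M=M_c$. Also $(D+1)(t-D) \geq t$, the difference being $D(t-D-1)$. As $D$ is an integer and $t-D \leq \tau_i \leq t$,
\begin{equation*}
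0 \leq \frac{1}{\tau_i} - \frac1t \leq \frac{D}{t(t-D)} \leq \frac{D(D+1)}{t^2} \leq \frac{2D^2}{t^2}.
\end{equation*}
Subtracting \eqref{eq:central} from \eqref{eq:Gamma} therefore gives
\begin{equation*}
0 \preceq \Gamma - \Gamma_c \preceq \frac{2D^2}{t^2}MKM \preceq \frac{2LD^2}{t^2}\,I. \qedhere
\end{equation*}
\end{proof}

\begin{theorem}(Asymptotic optimality in scenario (I))
\label{thm:optimal}
Under assumptions \ref{asp:noise}--\ref{asp:Q}, if $t/\alpha(t)^2 \to 0$ then
\begin{equation*}
\lim_{t\to\infty} t\,\EX{(s(t)-\theta)(s(t)-\theta)^\top} = \Sigma_c^{-1}.
\end{equation*}
\end{theorem}
\begin{proof}
The MSE matrix of $s(t)$ is $\EX{\Gamma(t)}$. By lemmas \ref{lem:iid}, \ref{lem:age} and \ref{lem:compare},
\begin{equation}
\label{eq:finite}
\norm{t\,\EX{\Gamma(t)} - t\,\Gamma_c(t)} \leq \frac{2L}{t}\,\EX{D(t)^2} \leq \frac{4Lnm^2}{\epsilon^2\,t}.
\end{equation}
Since $t\lambda(t)^2 \to 0$, we have $M_c(t) \to \Sigma_c^{-1}$, and \eqref{eq:central} gives $t\,\Gamma_c(t) \to \Sigma_c^{-1}\Sigma_c\Sigma_c^{-1} = \Sigma_c^{-1}$.
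\end{proof}

This completes the proof of \cite[Theorem 2]{bxs}. We record two by-products.

\paragraph*{Finite time} Inequality \eqref{eq:finite} holds for every $t$ and every positive sequence $\alpha(t)$. If $\alpha(t) \geq t$, then \eqref{eq:central} gives $t\,\Gamma_c(t) = \Sigma_c^{-1} + O(1/t)$, so the MSE matrix of the token is $\Sigma_c^{-1}/t + O(1/t^2)$.

\paragraph*{The condition on $\alpha(t)$ is necessary} Suppose that \eqref{eq:optimal} holds with $\theta \neq 0$. By \eqref{eq:finite}, the matrix $t\,\Gamma_c = M_c\Sigma_cM_c + t\,vv^\top$ tends to $\Sigma_c^{-1}$, where $v = \lambda M_c\theta$ satisfies
\begin{equation*}
\norm{v} \geq \frac{\norm{\theta}}{1+\alpha(t)\norm{\Sigma_c}}.
\end{equation*}
Both summands are positive semidefinite, so $t\norm{v}^2$ is bounded, which forces $\alpha(t) \to \infty$. The first summand then tends to $\Sigma_c^{-1}$ by itself. Hence $t\norm{v}^2 \to 0$, and so $t/\alpha(t)^2 \to 0$.

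\section{Other assumptions on the network}
\label{sec:other}

Section \ref{sec:main} used only two facts about the path of the token: it is independent of the noise, and it satisfies \eqref{eq:visit}. To cover scenario (II) it is therefore enough to check \eqref{eq:visit} under the hypotheses of \cite[Theorems 3 and 4]{bxs}, in which the following takes the place of assumption \ref{asp:iid}.

\begin{assumption}
\label{asp:window}
The matrices $A(t)$ are deterministic, and there is an integer $b \geq 1$ such that $\bigcup_{t \leq k < t+b}\mathcal{G}(A(k))$ is strongly connected for every $t$. Moreover $Q(A)_{ii} \geq \delta$ for all $A$ and $i$.
\end{assumption}

\begin{lemma}(Visits in scenario (II))
\label{lem:window}
Under assumptions \ref{asp:Q} and \ref{asp:window}, condition \eqref{eq:visit} holds with $m = (n-1)b+1$ and $\epsilon = \delta^{m-1}$.
\end{lemma}
\begin{proof}
Condition on $\mathcal{M}_{u+1}$. A move at time $t$ consists of staying in place or crossing an edge of $\mathcal{G}(A(t))$, and each available move has probability at least $\delta$. For $t \geq u+1$, let $U(t)$ be the set of nodes that the token can occupy at time $t$, starting from $p(u+1)$. These sets increase with $t$, since the token can stay in place.

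If $U(t) \neq \mathcal{V}$, then for some $k$ with $t \leq k < t+b$ an edge of $\mathcal{G}(A(k))$ leaves $U(t)$. It starts in $U(t) \subseteq U(k)$, so it ends in $U(k+1) \subseteq U(t+b)$. The set thus gains a node every $b$ steps until it is full, and $U(u+m) = \mathcal{V}$. So every node is reached by some sequence of $m-1$ moves, which has probability at least $\delta^{m-1}$.
\end{proof}

\begin{theorem}(Consistency and asymptotic optimality in scenario (II))
\label{thm:window}
Let assumptions \ref{asp:noise}, \ref{asp:rank}, \ref{asp:Q} and \ref{asp:window} hold. If $\alpha(t) \to \infty$, then $s(t) \to \theta$ almost surely. If $t/\alpha(t)^2 \to 0$, then \eqref{eq:optimal} holds.
\end{theorem}
\begin{proof}
Use lemma \ref{lem:window} in place of lemma \ref{lem:iid} in the proofs of theorems \ref{thm:consistent} and \ref{thm:optimal}.
\end{proof}

Even \eqref{eq:visit} is more than optimality requires. By the first inequality in \eqref{eq:finite}, when $t/\alpha(t)^2 \to 0$ the limit \eqref{eq:optimal} holds for any path that is independent of the noise and satisfies
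\begin{equation*}
\EX{D(t)^2} = o(t).
\end{equation*}
For example, let the token follow a fixed cycle through all $n \geq 2$ nodes, moving only at the times $\lfloor k^{3/2}\rfloor$, $k = 1,2,\ldots$. Then \eqref{eq:visit} fails, but $D(t) = O(t^{1/3})$. The estimator is thus asymptotically optimal with only $O(t^{2/3})$ transmissions up to time $t$.

\section{Future work}
\label{sec:future}

The values of $\epsilon$ in lemmas \ref{lem:iid} and \ref{lem:window} were chosen for brevity and can be exponentially small in $n$. Any better bound on $\EX{D(t)^2}$ for a given network can be inserted directly in \eqref{eq:finite}, which suggests using this quantity as a criterion for choosing the rule $Q$. Our argument, like that of \cite{bxs}, also needs the path to be independent of the noise. If the token is routed according to the measurements, then \eqref{eq:Gamma} can fail, and it would be of interest to know which such rules preserve optimality.

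\begin{thebibliography}{99}

\bibitem{xiao2005}
L.~Xiao, S.~Boyd, and S.~Lall, ``A scheme for robust distributed sensor fusion based on average consensus,'' in \emph{Proc. IPSN}, 2005.

\bibitem{xiao2006}
L.~Xiao, S.~Boyd, and S.~Lall, ``A space-time diffusion scheme for peer-to-peer least-squares estimation,'' in \emph{Proc. IPSN}, 2006, pp.~168--176.

\bibitem{kar2011}
S.~Kar and J.~M.~F. Moura, ``Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, no.~4, 2011.

\bibitem{kar2013}
S.~Kar, J.~M.~F. Moura, and H.~V. Poor, ``Distributed linear parameter estimation: Asymptotically efficient adaptive strategies,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, 2013.

\bibitem{simoes2018}
A.~Sim\~oes and J.~Xavier, ``FADE: Fast and asymptotically efficient distributed estimator for dynamic networks,'' arXiv:1807.11878, 2018.

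\bibitem{johansson2009}
B.~Johansson, M.~Rabi, and M.~Johansson, ``A randomized incremental subgradient method for distributed optimization in networked systems,'' \emph{SIAM J. Optim.}, vol.~20, no.~3, 2009.

\bibitem{ram2009}
S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' \emph{SIAM J. Optim.}, vol.~20, no.~2, 2009.

\bibitem{bxs}
L.~Balthazar, J.~Xavier, and B.~Sinopoli, ``Distributed estimation via a roaming token,'' arXiv:1807.01533, 2018.

\bibitem{hoerl1970}
A.~E. Hoerl and R.~W. Kennard, ``Ridge regression: Biased estimation for nonorthogonal problems,'' \emph{Technometrics}, vol.~12, no.~1, pp.~55--67, 1970.

\bibitem{williams1991}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{mitra2020}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:2001.07006, 2020.

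\bibitem{redder2023}
A.~Redder, A.~Ramaswamy, and H.~Karl, ``Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays,'' arXiv:2305.07091, 2023.

\end{thebibliography}

\end{document}
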